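\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\st}[1]{\langle #1\rangle}

\title{Asymptotically tight exponents for steepest ascent\\ in bounded treewidth problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest ascent on $n$ Boolean variables can take exponentially many flips even if the constraint graph has treewidth at most a constant $k$. We determine, to leading order for large $k$, how far the worst case falls short of $2^n$. No steepest ascent is longer than $(n^2+1)2^{n-n/(k+1)}$. Conversely, for large $k$ and for $n$ large in terms of $k$, there are instances of pathwidth at most $k$ with an initial assignment from which the only ascent has length $2^{(1-1/k-O(\log k/k^2))n}$. If constraints have arity at most two, the relative loss in the exponent is $(\frac12+o(1))\frac{\log_2 k}{k}$ instead of $\frac{1+o(1)}{k}$, and the lower bound again holds for every ascent from a chosen assignment. At treewidth $7$ and arity $8$, where Cohen, Cooper, Kaznatcheev and Wallace found steepest ascents of order $2^{n/4}$, we obtain length $14^{\lfloor n/7\rfloor}$, which is $\Omega(2^{0.54n})$.
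\end{abstract}

\section{Introduction}

Local search is used when a search space is too large to enumerate. It is natural to ask how much it is guaranteed to save over enumeration. On $n$ Boolean variables, a search that makes only improving moves stops within $2^n$ steps. This paper asks how close to that bound it can come when the variables interact sparsely.

We call the function being maximised the \emph{fitness function}, and a move flips one variable. An \emph{ascent} is a sequence of flips, each strictly increasing fitness, that continues until no such flip remains. Its \emph{length} is the number of flips. An ascent is \emph{steepest} if every flip gives the largest available increase, with ties broken arbitrarily.

The terminology comes from Wright's picture of evolution as a climb in a fitness landscape~\cite{W32}. In that setting a long ascent means that a population can keep adapting to a fixed environment without reaching a peak~\cite{K19}. Our question is then how much of the space of genotypes it can be made to visit on the way.

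\subsection{Soft constraints and growth rates}

An instance of the valued constraint satisfaction problem (VCSP) presents the fitness function as a sum of \emph{soft constraints}. Each is a real function of a set of variables, its \emph{scope}, whose size is its \emph{arity}. All our instances have Boolean variables. An instance is \emph{binary} if all arities are at most two; binary instances express exactly the quadratic fitness functions. The \emph{constraint graph} joins two variables when they lie in a common scope.

A \emph{tree decomposition} of this graph is a tree whose nodes carry sets of variables, called bags, so that every edge lies in a bag and the bags containing any given variable form a non-empty subtree. The \emph{treewidth} is the least $k$ for which bags of size at most $k+1$ suffice. The \emph{pathwidth} is defined in the same way with the tree required to be a path. Treewidth $k$ allows arities up to $k+1$.

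Let $L(n,k)$ be the greatest length of a steepest ascent in an instance with $n$ variables and treewidth at most $k$. With logarithms to base two, the \emph{growth rate} is
\[
\rho(k)=\limsup_{n\to\infty}\frac{\log L(n,k)}{n}.
\]
We write $\rho_2(k)$ for the same quantity restricted to binary instances. Clearly $\rho_2(k)\le\rho(k)\le1$.

\subsection{Long ascents at bounded treewidth}

At treewidth one every ascent has at most quadratic length~\cite{KCJ}. Cohen, Cooper, Kaznatcheev and Wallace~\cite{CCKW} built a binary counter of pathwidth $7$ that steepest ascent is forced to run. It spends four variables on each binary digit, so it shows that $\rho(7)\ge1/4$.

Later work reduced the width. Kaznatcheev and van Marle~\cite{KvM} reached pathwidth four. Kaznatcheev and Vazquez Alferez~\cite{KVA} and van Marle~\cite{vM} reached the least possible value, two, with a chain in which every six variables double the length. The much older chain of Haken and Luby~\cite{HL} uses seven variables per gadget and turns out to have pathwidth three (see~\cite{KV}). For the stronger property that \emph{all} ascents from some assignment are long, Michel and Scott~\cite{MS} gave a chain of pathwidth four, and Kaznatcheev and Volgering~\cite{KV} gave one of pathwidth three with length $10(2^{n/8}-1)$.

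None of these chains improves on the rate $1/4$. It would be consistent with all of them that bounded treewidth keeps the rate below some absolute constant smaller than one. We show that it does not.

\subsection{Summary}

We prove that, as $k\to\infty$,
\begin{align}
\rho(k)&=1-\frac1k+O\Bigl(\frac{\log k}{k^2}\Bigr),\label{eq:main}\\
\rho_2(k)&=1-\frac{\log k}{2k}+O\Bigl(\frac{\log\log k}{k}\Bigr).\label{eq:main2}
\end{align}
The upper bounds are proved in Section~\ref{sec:upper}. The lower bounds are Theorems~\ref{thm:general} and~\ref{thm:binary}. They apply to every ascent from the chosen initial assignment, so no other rule for choosing among improving flips has a better worst case, to this accuracy. In particular, for every $\varepsilon>0$ there are binary instances of bounded pathwidth in which all ascents from some assignment have length at least $2^{(1-\varepsilon)n}$.

These two constructions need $k$ to be large. A simpler one, which applies only to steepest ascent, gives $\rho(7)\ge(\log14)/7>0.54$ with the same pathwidth and arity as in~\cite{CCKW} (Corollary~\ref{cor:seven}).

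\section{Earlier constructions and the limits of improving them}

We first see how far the chain constructions can be pushed by a better choice of gadget. We then prove upper bounds that hold for every construction.

\subsection{Chains of gadgets}

In the chains of~\cite{HL,KVA}, each flip of one gadget's output makes the next gadget flip its own output twice. Steepness ensures that the later gadgets finish before the earlier ones continue. We keep this mechanism, but use a snake as the gadget. A \emph{snake} is an induced path in a Boolean cube. Making fitness increase along a snake is a standard way to force a long ascent~\cite{HGD,Kvc}.

Here and in Section~\ref{sec:general} we let constraints take the value $-\infty$. It stands for a negative integer so large that any assignment incurring it is less fit than every assignment that does not. Variables that occur in no constraint are never flipped, so we may use them to pad an instance to any larger size.

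\begin{prop}\label{prop:chain}
If $\{0,1\}^{k-1}$ contains a snake with $2q-1$ vertices, then for every $n\ge k$ there is an instance with $n$ variables and pathwidth at most $k$, and an assignment from which the steepest ascent is unique and has length at least $q^{\lfloor n/k\rfloor}$.
\end{prop}

\begin{proof}
Let the snake be $y_0,\dots,y_{2q-2}$. Append an output bit, and flip it at each vertex of even index:
\[
y_00,\ y_01,\ y_11,\ y_21,\ y_20,\ y_30,\ y_40,\ y_41,\ \dots
\]
This is a snake in $\{0,1\}^k$ with $\Lambda=3q-2$ steps. Counting from either end, the steps that flip the output are those numbered $1$ modulo $3$.

Take $N=\lfloor n/k\rfloor$ blocks of $k$ variables. Let $t_j$ be the output bit of block $j$, and put $t_{N+1}=1$. If block $j$ lies on the snake, let $\pi_j$ be its distance along the snake from the first vertex when $t_{j+1}=1$, and from the last vertex when $t_{j+1}=0$. Flipping $t_{j+1}$ thus replaces $\pi_j$ by $\Lambda-\pi_j$. Put $G_0\equiv0$ and $G_j(0)=0$, and for $1\le\pi\le\Lambda$ set
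\[
G_j(\pi)-G_j(\pi-1)=N+1-j+
\begin{cases}G_{j-1}(\Lambda)&\text{if }\pi\equiv1\pmod3,\\0&\text{otherwise.}\end{cases}
\]
The $j$th constraint has value $G_j(\pi_j)$, or $-\infty$ if block $j$ is off the snake. Its scope is block $j$ together with $t_{j+1}$. These scopes form a path decomposition of width at most $k$.

Start with $\pi_N=0$ and $\pi_j=\Lambda$ for $j<N$. We maintain the invariant that $\pi_{j-1}<\Lambda$ implies $\pi_j\equiv1\pmod3$. A backward step in block $j$ loses at least $N+1-j$, because $0\le G_{j-1}\le G_{j-1}(\Lambda)$. A forward step gains exactly $N+1-j$: if it flips $t_j$ and $j>1$, then by the invariant it changes $\pi_{j-1}$ from $\Lambda$ to $0$. So steepest ascent advances the least $j$ with $\pi_j<\Lambda$, and this preserves the invariant. Each traversal of block $j$ causes $q$ traversals of block $j-1$. Hence $t_1$ flips $q^N$ times.
\end{proof}

\begin{cor}\label{cor:seven}
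For $n\ge7$, steepest ascent can take at least $14^{\lfloor n/7\rfloor}$ steps on instances with $n$ variables, arity at most $8$ and pathwidth at most $7$.
\end{cor}

\begin{proof}
The cube $\{0,1\}^6$ is known to contain a snake with $27$ vertices~\cite{D65}. One such snake, with bit strings written as integers, is
\begin{gather*}
0,1,3,7,15,13,12,28,20,21,53,37,36,38,\\
46,62,63,59,43,41,40,56,48,50,18,26,10.
\end{gather*}
Apply Proposition~\ref{prop:chain} with $q=14$.
\end{proof}

\subsection{Upper bounds on steepest ascent}\label{sec:upper}

Kaznatcheev~\cite{Kvc} bounded steepest ascent by $4^c(n-c+1)$ when the constraint graph has a vertex cover of size $c$. He did so by following the ascent separately in each sub-cube on which the cover is fixed. We use the same division, but we need a sharper count because our covers contain most of the variables.

Let $\delta_i(x)$ be the change in the fitness $f$ when variable $i$ is flipped at $x$.

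\begin{lem}\label{lem:class}
Let $U$ be a non-empty set of variables and $C$ a set of assignments that agree outside $U$. Suppose that
\begin{equation}\label{eq:concave}
f(y)-f(x)\le\sum_{i:\,x_i\ne y_i}\delta_i(x)\qquad\text{for all }x,y\in C,
\end{equation}
and that the numbers $\delta_i(x)$ with $i\in U$ and $x\in C$ take at most $R$ positive values. Then a steepest ascent visits at most $|U|R+1$ members of $C$.
\end{lem}

\begin{proof}
Let $y^1,\dots,y^m$ be the members visited, in order. Put $D_t=f(y^m)-f(y^t)$ and $g_t=\max_{i\in U}\delta_i(y^t)$. For $t<m$, \eqref{eq:concave} gives $0<D_t\le|U|g_t$. The step out of $y^t$ gains at least $g_t$, so $D_{t+1}\le D_t-g_t$. If a value $g$ occurs $c$ times among $g_1,\dots,g_{m-1}$, first at index $t$, then $cg\le D_t\le|U|g$. So each of the at most $R$ values occurs at most $|U|$ times.
\end{proof}

\begin{thm}\label{thm:upper}
In an instance with $n$ variables and treewidth at most $k$, every steepest ascent has length at most $(n^2+1)\,2^{n-n/(k+1)}$.
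\end{thm}

\begin{proof}
A graph of treewidth at most $k$ is $(k+1)$-colourable, so it has an independent set $U$ with $|U|\ge n/(k+1)$. Fixing the other variables divides the cube into $2^{n-|U|}$ sub-cubes, on each of which $f$ is affine. Lemma~\ref{lem:class} applies to each with $R=|U|$.
\end{proof}

For binary instances we can use fewer classes. Spink~\cite{S13} proved that a quadratic function of $s$ Boolean variables has at most $\binom{s}{\lfloor s/2\rfloor}$ strict local maxima, and Hastings~\cite{H16} bounded the number of local maxima of sparse quadratic functions. The states on an ascent are not local maxima, so we need the following partition form of Spink's bound. The proof uses Kleitman's splitting argument~\cite{K70}.

\begin{lem}\label{lem:split}
Let $\psi(z)=\sum_{i<j\le s}J_{ij}z_iz_j$. The cube $\{0,1\}^s$ has a partition into $\binom{s}{\lfloor s/2\rfloor}\le2^s/\sqrt s$ classes such that $\psi(y-x)\le0$ whenever $x$ and $y$ are in the same class.
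\end{lem}

\begin{proof}
In dimension zero take one class. Given a class $C$ for the form $\psi'$ on the first $s-1$ coordinates, choose $x^*\in C$ minimising $\mu(x)=\sum_{i<s}J_{is}x_i$. Replace $C$ by
\[
\{x0:x\in C\}\cup\{x^*1\}\qquad\text{and}\qquad\{x1:x\in C,\ x\ne x^*\},
\]
discarding the second if it is empty. Since $\psi(-z)=\psi(z)$, the only new inequality to check is
\[
\psi(x^*1-x0)=\psi'(x^*-x)+\mu(x^*)-\mu(x)\le0 .
\]
A class of size $c$ produces classes of sizes $c+1$ and $c-1$. So the classes correspond to the $\pm1$ walks of length $s$ that start at $1$ and stay positive, and there are $\binom{s}{\lfloor s/2\rfloor}$ of these.
\end{proof}

\begin{lem}\label{lem:sets}
For $s\ge1$, a graph with $n$ vertices and treewidth at most $k$ contains $\lfloor n/(k+2s)\rfloor$ disjoint sets of $s$ vertices with no edge between different sets.
\end{lem}

\begin{proof}
Assume $n\ge k+2s$. Take a nice tree decomposition~\cite{Kl94}: it is rooted, and each internal node has either two children with the same bag as its own, or one child whose bag differs from its own in one vertex. For a node $t$ with bag $B_t$, let $S_t$ consist of the vertices that occur below $t$ but not in $B_t$. At the root $|S_t|\ge n-k-1\ge s$. At a lowest node with $|S_t|\ge s$ we have $|S_t|\le2s-1$. All neighbours of $S_t$ lie in $S_t\cup B_t$. Choose $s$ vertices of $S_t$ as one set, delete the at most $k+2s$ vertices of $S_t\cup B_t$, and apply induction.
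\end{proof}

\begin{thm}\label{thm:upper2}
For every integer $s\ge1$, every steepest ascent in a binary instance with $n$ variables and treewidth at most $k$ has length at most
\[
(n^22^s+1)\;2^n\,s^{-\frac12\lfloor n/(k+2s)\rfloor}.
\]
Consequently, for $k\ge2$, $\rho_2(k)\le1-(\log k-\log\log k-O(1))/(2k)$.
\end{thm}

\begin{proof}
Let $U_1,\dots,U_m$ be the sets from Lemma~\ref{lem:sets} and $U$ their union. The bound is trivial if $m=0$. Write $f$ as a multilinear polynomial, and let $\psi_j$ be the sum of its quadratic terms inside $U_j$. If $x$ and $y$ agree outside $U$ then
\[
f(y)-f(x)=\sum_{i:\,x_i\ne y_i}\delta_i(x)+\sum_{j=1}^m\psi_j(y-x).
\]
Fix the variables outside $U$, and choose one class from Lemma~\ref{lem:split} for each $\psi_j$. The resulting set satisfies~\eqref{eq:concave}. On it, each $\delta_i$ with $i\in U_j$ depends only on the variables of $U_j$, so we may take $R=n2^s$. At most $2^ns^{-m/2}$ such sets cover the cube, and Lemma~\ref{lem:class} gives the bound. Hence $\rho_2(k)\le1-\log s/(2k+4s)$, and we take $s=\lceil k/\log k\rceil$.
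\end{proof}

\section{Long ascents with bounded pathwidth}\label{sec:general}

To match Theorem~\ref{thm:upper} we may waste only about one variable in every $k$. Like~\cite{CCKW}, we build a counter whose digits change by way of intermediate symbols. Our digits are all the words of even weight in a block of $b\ge2$ variables, and the words of odd weight are the intermediate symbols. The machinery for carrying must then be shared between blocks. We build it in four stages.

Until the last stage we allow \emph{path variables}. These range over an interval of integers and move by $\pm1$. Two states are adjacent if they differ by one such move or by one flip.

\subsection{Stage 1: Incrementing one digit}

Let $q=2^{b-1}$. Let $e_0,o_0,e_1,o_1,\dots,e_{q-1},o_{q-1}$ be a Hamiltonian cycle of $\{0,1\}^b$ in which the $e_a$ have even weight, and put $e_q=e_0$. Each $o_a$ is at distance two from $\binom b2$ other odd words. Greedy colouring therefore gives colours $\chi(a)\in\{1,\dots,b^2\}$ such that distinct words $o_a$ of the same colour are at distance at least four. For distinct $a$ of the same colour, the sets $\{e_a,o_a,e_{a+1}\}$ are then at distance at least two.

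Introduce path variables $\sigma\in\{0,\dots,2b^2\}$ and $\varphi\in\{0,\dots,6\}$. For $0\le a<q$, put $c=2\chi(a)$ and let $\Pi_a$ be the following path of triples $(\sigma,\varphi,X)$:
\begin{gather*}
(0,0,e_a),\ \dots,\ (c,0,e_a),\ (c,1,e_a),\ (c,2,e_a),\ (c,2,o_a),\\
(c,2,e_{a+1}),\ (c,3,e_{a+1}),\ (c,4,e_{a+1}),\ \dots,\ (0,4,e_{a+1}).
\end{gather*}
If $a<q-1$, so that there is no carry, we append $(0,5,e_{a+1})$.

\begin{lem}\label{lem:digit}
Each $\Pi_a$ is an induced path. For $a\ne a'$, no state of $\Pi_a$ is equal or adjacent to a state of $\Pi_{a'}$.
\end{lem}

\begin{proof}
The first claim is immediate from the list. For the second, take equal or adjacent states of $\Pi_a$ and $\Pi_{a'}$. If both have $\varphi\le1$, then $e_a$ and $e_{a'}$ are at distance at most one, so $a=a'$. If both have $\varphi\ge3$, the same holds with $e_{a+1}$ and $e_{a'+1}$. Otherwise both have $\varphi\in\{1,2,3\}$. Their values of $\sigma$ are then $2\chi(a)$ and $2\chi(a')$, so the colours agree, and the choice of colouring gives $a=a'$.
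\end{proof}

\subsection{Stage 2: Counting}

Take blocks $X_1,\dots,X_N$ and a path variable $p\in\{1,\dots,3N+2\}$, the \emph{pointer}. Block $j$ will change only when $p=3j$. We write $\st{p,\varphi}$ for a state with $\sigma=0$. For each $j$ we define a path $P_j$ on the variables $p,\sigma,\varphi,X_1,\dots,X_j$, from $\st{3j+2,6}$ to $\st{3j+2,0}$. Blocks whose value is not mentioned equal $e_0$. The path $P_0$ is
\[
\st{2,6},\ \st{1,6},\ \st{1,5},\ \st{1,4},\ \st{1,3},\ \st{1,2},\ \st{2,2},\ \st{2,1},\ \st{2,0}.
\]
For $j\ge1$, the path $P_j$ consists of the following parts.
\begin{enumerate}
\item The states $\st{3j+2,6}$ and $\st{3j+1,6}$.
\item For $a=0,\dots,q-1$ in turn: the state $\st{3j,6}$ with $X_j=e_a$; a copy of $P_{j-1}$ with $X_j=e_a$; and the path $\Pi_a$ on $(\sigma,\varphi,X_j)$ with $p=3j$.
\item The states $\st{3j+1,4}$, $\st{3j+1,3}$, $\st{3j+1,2}$, $\st{3j+2,2}$, $\st{3j+2,1}$, $\st{3j+2,0}$.
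\end{enumerate}

\begin{lem}\label{lem:induced}
$P_j$ is an induced path of length at least $q^j$.
\end{lem}

\begin{proof}
Consecutive states are adjacent, and the length bound follows by induction. Also by induction, each copy of $P_{j-1}$ is induced. Different copies have different even words in $X_j$, so they are neither overlapping nor adjacent. This accounts for the states with $p<3j$.

Among the states with $p=3j$, Lemma~\ref{lem:digit} deals with those in the paths $\Pi_a$. The state $\st{3j,6}$ with $X_j=e_a$ has only one possible neighbour there, namely $\st{3j,5}$ with $X_j=e_a$. That state is its predecessor if $a>0$, and does not occur if $a=0$.

States with $p=3j-1$ or $p=3j+2$ have $\sigma=0$ and $\varphi\in\{0,1,2,6\}$. States with $p=3j+1$ have $\sigma=0$ and $\varphi\in\{2,3,4,6\}$. States with $p=3j$ and $\sigma=0$ have $\varphi\in\{0,4,5,6\}$. So the pointer can move between $3j-1$ and $3j$ only at $\varphi\in\{0,6\}$, between $3j$ and $3j+1$ only at $\varphi\in\{4,6\}$ with $X_j=e_0$, and between $3j+1$ and $3j+2$ only at $\varphi\in\{2,6\}$. All these moves are steps of $P_j$, as are all moves of $\varphi$ between states with $p>3j$.
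\end{proof}

\subsection{Stage 3: Soft constraints}

We want the fitness of a state to be its position on $P_N$. Let $g_0(p,\sigma,\varphi)$ be the position on $P_0$ if $p\le2$, and $0$ if $p>2$. For $j\ge1$, define $g_j(p,\sigma,\varphi,X_j)$ as follows.
\begin{itemize}
\item If $p<3j$, it is the position on $P_j$ at which the copy of $P_{j-1}$ with this value of $X_j$ begins.
\item If $3j\le p\le3j+2$, it is the position on $P_j$ of the state with these values and with $X_1=\dots=X_{j-1}=e_0$.
\item If $p>3j+2$, it is $0$ when $X_j=e_0$ and $-\infty$ otherwise.
\end{itemize}
Positions are counted from $0$. Whenever the required state or copy does not exist, the value is $-\infty$.

\begin{lem}\label{lem:position}
For $p\le3j+2$, the sum $g_0+\dots+g_j$ is the position of the state on $P_j$, or $-\infty$ if the state is not on $P_j$.
\end{lem}

\begin{proof}
The case $j=0$ is the definition. For $j\ge1$ and $p<3j$, induction shows that $g_0+\dots+g_{j-1}$ is the position inside a copy of $P_{j-1}$, and $g_j$ adds the offset of that copy. For $p\ge3j$, the sum $g_0+\dots+g_{j-1}$ is $0$ if $X_1=\dots=X_{j-1}=e_0$ and $-\infty$ otherwise, and $g_j$ supplies the position.
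\end{proof}

By Lemmas~\ref{lem:induced} and~\ref{lem:position}, $P_N$ is the only ascent of $g_0+\dots+g_N$ from its first state.

\subsection{Stage 4: Boolean encoding}

Let $S$ be a snake with last vertex $y$. Then $S$ with $00$ appended, followed by $y10$, followed by $S$ reversed with $11$ appended, is a snake with more than twice as many vertices. So a path variable with $\ell$ values can be encoded as a snake on $2\lceil\log\ell\rceil$ Boolean variables, with value $-\infty$ off the snake. Flips between valid encodings are exactly the moves by $\pm1$. We encode $\sigma$ and $\varphi$ in this way.

The pointer has too many values to fit in a bag, so we first split it. Write $p=1+p_1+p_2+\cdots$, using $\lceil(3N+1)/b^2\rceil$ path variables with range $\{0,\dots,b^2\}$, the last range being shortened if necessary. Give value $-\infty$ to $p_{i+1}>0$ together with $p_i<b^2$. The remaining tuples form a path, with one tuple for each value of $p$. Now encode each piece $p_i$ by a snake.

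\begin{thm}\label{thm:general}
There is a constant $C$ such that the following holds for all sufficiently large $k$ and all $n\ge n_0(k)$. Some instance with $n$ Boolean variables and pathwidth at most $k$ has an assignment from which there is exactly one ascent, and its length is at least
\[
2^{\,(1-1/k-C\log k/k^2)\,n}.
\]
\end{thm}

\begin{proof}
The constraint $g_j$ depends on $p$ only through the four conditions $p\ge3j$, \dots, $p\ge3j+3$. Each of these can be read from one piece, and all four from two consecutive pieces. For each pair of consecutive pieces, in order, form a bag from that pair and $\sigma,\varphi$. Follow it by one copy for each $g_j$ that reads this pair, with $X_j$ added. This is a path decomposition of width $b+O(\log b)$, so we can take $b=k-O(\log k)$.

The instance has $N(b+O(\log b/b^2))+O(\log b)$ Boolean variables, and its ascent has length at least $2^{(b-1)N}$. Moreover
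\[
\frac{b-1}{b+O(\log b/b^2)}=1-\frac1k-O\Bigl(\frac{\log k}{k^2}\Bigr).
\]
Choose $N$ as large as $n$ allows. Rounding and the additive term cost $O(k)$ in the exponent, which is absorbed when $n\ge n_0(k)$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves~\eqref{eq:main}.

\section{Long ascents with binary constraints}\label{sec:binary}

A quadratic function cannot test the parity of a large block, but it can fix the block's weight. We therefore store digits as words of weight $w$ on $b=2w\ge4$ variables. This wastes about $\frac12\log b$ variables per block, as Theorem~\ref{thm:upper2} requires, so a constant number of further variables per block is affordable.

The difficulty is to change a digit without discarding the fitness that it stores. We use one register, shared by all blocks, which a clock moves through every digit in turn. When the register shows the successor of a block's digit, that block can hand its stored fitness to the register, copy the register, and take the fitness back. As in~\cite{KV}, control variables prevent one part of the instance from running ahead of another. The proofs that consist of checking cases are in Appendix~\ref{app}.

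\subsection{Stage 1: Digits}

Write $|x|$ for the weight of $x\in\{0,1\}^b$, and put
\[
v(x)=\sum_{i=1}^b2^{i+1}x_i,\qquad K=2^{b+2},\qquad Q=\binom bw-1 .
\]
The function $v$ is injective, and its values are multiples of $4$ between $0$ and $K-4$. List the words of weight $w$ as $c_0,\dots,c_Q$ in increasing order of $v$. Note that $c_0$ minimises $v$ among all words of weight at least $w$. The next lemma lets two linear comparisons recognise that an increment is finished.

\begin{lem}\label{lem:compare}
Let $h$ be the highest position in which $c_{a-1}$ and $c_a$ differ. Let $x$ agree with them above $h$ and have $|x|\ge w$. If $x_h=0$ then $v(x)<v(c_a)$. If $x_h=1$ then $v(x)\ge v(c_a)$.
\end{lem}

\begin{proof}
The word $c_a$ has a one in position $h$, which gives the first claim. Its ones below $h$ occupy the lowest positions, since otherwise moving them there would give a word of weight $w$ strictly between $c_{a-1}$ and $c_a$. If $x_h=1$ then $x$ has at least as many ones below $h$ as $c_a$ does, which gives the second claim.
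\end{proof}

\subsection{Stage 2: The state of a block}

Take blocks $X_1,\dots,X_N\in\{0,1\}^b$. Block $j$ has a \emph{state} $s_j$, which is a node of the tree with root $0$ and four branches
\[
0-A,\qquad 0-Y_1-Y_2-Y_3-Y_4-Y_5,\qquad 0-B,\qquad 0-Z_1-Z_2-Z_3 .
\]
Branch $Y$ performs an increment, and $A$ reports that none is due. Branch $Z$ resets the digit and holds a carry for block $j+1$, and $B$ reports that no reset is due. There is also a state $s_0$, with only the branch $Z$ and no block, which supplies carries to block $1$.

For each non-root node $U$ we use a Boolean variable $[U]_j$, equal to $1$ when $U$ lies on the path from the root to $s_j$. The \emph{encoding conditions} say that a node is on only if its parent is on or is the root, and that no two children of the root are on. Each involves two variables. Flips between valid encodings are exactly the moves along edges of the tree. On valid encodings, the indicator of $s_j=U$ is affine: it is $[U]_j$ (or $1$ for the root) minus the variables of the children of $U$. We abbreviate
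\[
y_j=[Y_2]_j,\qquad z_j=[Z_2]_j,\qquad \ell_j=[Y_3]_j+[Z_2]_j,\qquad y_{N+1}=0.
\]
Block $j$ will be able to change only when $\ell_j=1$.

\subsection{Stage 3: The clock}

The \emph{control variables} are a register $r\in\{0,1\}^b$ and eight \emph{signals} $\alpha_0,\alpha_1,\alpha_2,\omega_0,\omega_1,\omega_2,\iota,\eta$. For $d\in\{0,1,2\}$, a \emph{round of type $d$} is the sequence of flips
\[
\text{raise }\alpha_d,\quad\text{raise }\omega_d,\quad\text{lower }\omega_d,\quad\text{lower }\alpha_d,\quad\text{raise }\iota,\quad\text{lower }\iota .
\]
Starting with $r=c_Q$ and all signals at $0$, the control variables repeat the following \emph{programme}.
\begin{enumerate}
\item Raise $\eta$, perform a round of type $2$, and lower $\eta$.
\item For $a=1,\dots,Q$: change $r$ to $c_a$ one bit at a time, and perform a round of type $0$.
\item For $a=1,\dots,Q$: change $r$ to $c_a$ one bit at a time, and perform a round of type $1$.
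\end{enumerate}

\begin{lem}\label{lem:clock}
There are a ring of clock variables, whose number depends only on $b$, a directed cycle $\mathcal C$ of assignments to the clock and control variables, and integer quadratic functions $H$ and $D$ of these variables, such that:
\begin{enumerate}
\item[(a)] each step of $\mathcal C$ is one flip, and the control flips around $\mathcal C$ are those of the programme;
\item[(b)] $H=0$ on $\mathcal C$, and any flip from a member of $\mathcal C$ other than a step forwards or backwards along $\mathcal C$ makes $H$ negative;
\item[(c)] $D$ increases at every forward step except the one that lowers $\eta$;
\item[(d)] two clock variables share a term of $H$ or $D$ only if their distance on the ring is at most $3$.
\end{enumerate}
\end{lem}

The clock is made to wait for the blocks by the following \emph{waiting conditions}, for $0\le j\le N$ and $d\in\{0,1\}$:
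\begin{align*}
\iota=1&\ \Rightarrow\ s_j\in\{0,Z_3\},\\
\omega_2=1&\ \Rightarrow\ s_j\in\{B,Z_3\},\\
\omega_d=1&\ \Rightarrow\ s_j\in
\begin{cases}\{A,Y_5,Z_3\}&\text{if }j\ge1\text{ and }j\equiv d\pmod2,\\ \{0,Z_3\}&\text{otherwise.}\end{cases}
\end{align*}
On valid encodings, the indicator that one of these fails is a signal multiplied by an affine function, so it is quadratic.

\subsection{Stage 4: Soft constraints}

The fitness function is built from six integer quadratic functions:
\begin{align*}
F_0&=-\#\{\text{violated encoding conditions}\},\\
F_1&=H-\#\{\text{violated waiting conditions}\}-\sum_{j=1}^N(|X_j|-w)(|X_j|-w-\ell_j),\\
F_2&=-(1+\eta)z_0+\sum_{j=1}^NK^j\Bigl((1-y_j-z_j)\,v(X_j)+y_j\,(v(r)-1)+(1-y_j)\,z_{j-1}\Bigr),\\
F_3&=D,\\
F_4&=\sum_{j=1}^N\sum_{i=1}^bX_{j,i}\bigl(2r_i-1+2z_j(2c_{0,i}-1)\bigr),\\
F_5&=\sum_{j=0}^N\sum_{U}[U]_j\,\lambda_j(U).
\end{align*}
To define the affine functions $\lambda_j(U)$ for $j\ge1$, let $d\in\{0,1\}$ be the parity of $j$ and put
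\[
\tau_j=v(r)-v(X_j)-1-K(1-z_{j-1}),\qquad \tau'_j=1+v(X_j)-v(c_Q).
\]
Then $\lambda_j(Y_2)=\lambda_j(Z_2)=0$, and the other values are as follows.
\[
\begin{array}{c|l}
U&\lambda_j(U)\\\hline
A&-\tau_j-2K(1-\alpha_d)\\
Y_1&\tau_j-2K(1-\alpha_d)\\
Y_3&1-2K(1-\alpha_d)\\
Y_4&1+v(X_j)-v(r)-2K(1-\alpha_d)\\
Y_5&1+v(r)-v(X_j)-Kz_{j-1}-2K(1-\alpha_d)\\
B&-\tau'_j-2K(1-\alpha_2)\\
Z_1&\tau'_j-2K(1-\alpha_2)\\
Z_3&1+v(c_0)-v(X_j)-2Ky_{j+1}
\end{array}
\]
For $j=0$ put $\lambda_0(Z_1)=1-2K(1-\alpha_2)$, $\lambda_0(Z_2)=0$ and $\lambda_0(Z_3)=1-2Ky_1$. Every entry of the table is odd, and is negative whenever its last term is non-zero. Also, $\tau_j>0$ exactly when $z_{j-1}=1$ and $v(r)>v(X_j)$.

The fitness function is $F=\sum_{i=0}^5M^{5-i}F_i$, where the integer $M$ exceeds $\max F_i-\min F_i$ for every $i$. A flip is then improving exactly when it increases the first of $F_0,\dots,F_5$ that it changes. For fixed $b$ all weights have $O(N)$ bits.

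Call an assignment \emph{admissible} if its clock and control variables lie on $\mathcal C$ and $F_0=F_1=0$. Thus all encoding and waiting conditions hold, and $|X_j|\in\{w,w+\ell_j\}$. Say that the blocks are \emph{at rest} if every $s_j$ is $0$ or $Z_3$, with $X_j=c_0$ whenever $j\ge1$ and $s_j=Z_3$. The next two lemmas describe what every ascent does after the first flip of a round, made from an admissible assignment.

\begin{lem}\label{lem:reset}
Suppose a round of type $2$ begins with every $s_j=0$ and with $X_N\ne c_Q$. Every ascent completes the round, leaving the blocks at rest. The net effect is to set $s_0=Z_3$, and to set $s_j=Z_3$ and $X_j=c_0$ for each $j$ that had $X_j=c_Q$.
\end{lem}

\begin{lem}\label{lem:increment}
Suppose a round of type $d\in\{0,1\}$ begins with the blocks at rest and $r=c_a$. Call $j\ge1$ \emph{due} if $j\equiv d\pmod 2$, $s_j=0$, $s_{j-1}=Z_3$ and $v(X_j)<v(r)$. Suppose that $X_j=c_{a-1}$ for every due $j$. Every ascent completes the round, leaving the blocks at rest. The net effect is to set $X_j=c_a$ and $s_{j-1}=0$ for each due $j$.
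\end{lem}

The initial assignment has the clock at the beginning of the programme, every $s_j=0$ and every $X_j=c_0$.

\begin{lem}\label{lem:count}
Every ascent from the initial assignment performs the programme at least $Q^N$ times.
\end{lem}

We can now prove the lower bound in~\eqref{eq:main2}.

\begin{thm}\label{thm:binary}
There is a constant $C$ such that the following holds for all $k\ge31$ and all $n\ge n_0(k)$. Some binary instance with $n$ Boolean variables, treewidth at most $k$ and pathwidth at most $2k$ has an assignment from which every ascent has length at least
\[
2^{\,(1-(\log k+C)/(2k))\,n}.
\]
\end{thm}

\begin{proof}
Let $b$ be the largest even number not exceeding $k-27$. Form a path of bags, the $j$th of which contains the $b+8$ control variables and the at most $20$ variables encoding $s_{j-1}$ and $s_j$. Extend this path by bags that contain the control variables, three fixed consecutive clock variables, and a window of four consecutive clock variables moving round the rest of the ring. By Lemma~\ref{lem:clock}(d), these bags cover every term that involves no block variable.

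Outside its own block, $X_{j,i}$ interacts only with $r_i$ and the variables of $s_j$. Attach to the $j$th bag a path of $b$ bags, the $i$th of which contains the variables of $s_j$ together with $X_{j,1},\dots,X_{j,i}$ and $r_i,\dots,r_b$. This gives a tree decomposition of width at most $b+27\le k$. Adding all of $X_j$ to the $j$th bag instead gives a path decomposition of width at most $2b+27\le2k$.

The number of variables is $N(b+10)$ plus a quantity that depends only on $b$. By Lemma~\ref{lem:count}, every ascent has length at least $Q^N$. Since $\binom bw\ge2^b/\sqrt{2b}$,
\[
\frac{\log Q}{b+10}\ge\frac{b-\frac12\log b-\frac32}{b+10}\ge1-\frac{\log k+O(1)}{2k}.
\]
Choose $N$ as large as $n$ allows. The resulting loss in the exponent depends only on $k$, and is absorbed when $n\ge n_0(k)$.
\end{proof}

Together with Theorem~\ref{thm:upper2}, this proves~\eqref{eq:main2}.

\section{Conclusion and Discussion}

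For large $k$, treewidth $k$ guarantees that steepest ascent saves about one variable in every $k$ over exhaustive search. With binary constraints it saves about $\frac12\log k$ variables in every $k$. Both figures are attained, to leading order, by instances in which every ascent from the initial assignment is long. In this sense greed is an optimal rule for choosing improving flips. It is also very slow compared with dynamic programming, which solves these instances in polynomial time for fixed $k$.

We have not determined the growth rate for any single $k\ge2$. For example, our bounds give only $0.54<\rho(7)\le7/8$. For binary instances of \emph{pathwidth} $k$, Theorems~\ref{thm:upper2} and~\ref{thm:binary} leave a factor of two in the coefficient of $(\log k)/k$. Our results also leave open the conjecture of Kaznatcheev and Volgering~\cite{KV} that at treewidth two every assignment has some ascent of polynomial length.

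\appendix
\section{Proofs of Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Let $\gamma^0,\gamma^1,\dots,\gamma^T=\gamma^0$ be the successive values of the control variables $\gamma$ in the programme. Take clock variables $u_t$ with $t$ modulo $3T$, and put
\[
R(u)=\sum_t\bigl(-u_t+2u_tu_{t+1}-u_tu_{t+2}-u_tu_{t+3}\bigr).
\]
If the ones of $u$ form a single run of length $1$, $2$, $3$ or $4$, then $R$ equals $-1$, $0$, $0$ or $-1$ respectively. Deleting the middle of a run of length three gives $-3$. Adding a one that is not next to the run lowers $R$. So a flip from a run of length two or three either gives another such run or makes $R$ negative.

Let $\Delta_{3i}(\gamma)$ be the Hamming distance from $\gamma$ to $\gamma^i$. Let $\Delta_{3i+1}=\Delta_{3i+2}$ be the same distance, ignoring the coordinate in which $\gamma^i$ and $\gamma^{i+1}$ differ. These functions are affine and non-negative. Put $H=R-\sum_tu_t\Delta_t(\gamma)$, and let $\mathcal C$ consist of the assignments with $H=0$ in which $u$ is a run of length two or three.

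A run containing $3i$ occurs in $\mathcal C$ with $\gamma=\gamma^i$ only. The remaining runs are the sets $\{3i+1,3i+2\}$, and each occurs with $\gamma=\gamma^i$ and with $\gamma=\gamma^{i+1}$. So $\mathcal C$ is an induced cycle. Going forwards, the run alternately grows at its front and shrinks at its back, and $\gamma$ changes from $\gamma^i$ to $\gamma^{i+1}$ while the run is $\{3i+1,3i+2\}$. This proves (a) and (b).

On $\mathcal C$, the indicator of the run $\{t,t+1,t+2\}$ is $u_tu_{t+2}$, and that of the run $\{t,t+1\}$ is $u_tu_{t+1}-u_{t-1}u_{t+1}-u_tu_{t+2}$. The indicator of the run $\{3i+1,3i+2\}$ together with $\gamma=\gamma^{i+1}$ is $u_{3i+1}\Delta_{3i}(\gamma)-u_{3i+1}u_{3i+3}$. Every integer function on $\mathcal C$ is an integer combination of these. Let $D$ be such a combination that counts the steps since $\eta$ was last lowered. This gives (c) and (d).
\end{proof}

The remaining proofs use the following list of moves. A move of $s_j$ is \emph{outward} if it leads away from the root, and \emph{inward} otherwise.

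\begin{lem}\label{lem:moves}
An improving flip from an admissible assignment leads to an admissible assignment. Flips between admissible assignments behave as follows.
\begin{enumerate}
\item[(a)] A variable of $X_j$ can flip only if $\ell_j=1$. The flip is improving exactly when it moves $X_j$ towards its \emph{target}, which is $r$ if $z_j=0$ and $c_0$ if $z_j=1$. If $\ell_j=1$ and the target has weight $w$ and differs from $X_j$, then such a flip exists.
\item[(b)] For $U\notin\{Y_2,Z_2\}$, the outward move of $s_j$ to $U$ is improving exactly when $\lambda_j(U)>0$, and its reverse exactly when $\lambda_j(U)<0$.
\item[(c)] The move of $s_j$ from $Y_1$ to $Y_2$ changes $F_2$ by
\begin{equation}\label{eq:Y}
K^j\bigl(v(r)-v(X_j)-1-z_{j-1}\bigr).
\end{equation}
The move from $Z_1$ to $Z_2$ changes $F_2$ by
\begin{equation}\label{eq:Z}
K^{j+1}(1-y_{j+1})-K^jv(X_j)\quad\text{if }1\le j<N,\qquad K(1-y_1)-1-\eta\quad\text{if }j=0.
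\end{equation}
\item[(d)] A step along $\mathcal C$ changes $F_2$ only if it flips a bit of $r$ while some $y_j=1$, or flips $\eta$ while $z_0=1$. A step that does not change $F_2$, other than the programme's lowering of $\eta$ and its reverse, is improving exactly when it goes forwards.
\end{enumerate}
The only forward steps along $\mathcal C$ that can destroy admissibility are those raising $\iota$ or some $\omega_d$.
\end{lem}

\begin{proof}
A flip that breaks an encoding condition lowers $F_0$. After any other flip, $H\le0$ and $\ell_j\in\{0,1\}$, so no part of $F_1$ is positive. If the new assignment is not admissible then some part is negative. This proves the first claim.

For (a), a flip changes $|X_j|$, so $\ell_j=1$. Then $y_j+z_j=1$ and $F_2$ does not depend on $X_j$. The coefficient of $X_{j,i}$ in $F_4$ is positive where the target has a one and negative where it has a zero. Suppose the target has weight $w$ and differs from $X_j$. If $|X_j|=w$ then some one of the target is missing from $X_j$ and can be added. If $|X_j|=w+1$ then some one of $X_j$ is not in the target and can be removed.

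For (b), the only state variables that occur in $F_2$, $F_4$ or any $\lambda_i(U)$ are the $y_j$ and $z_j$. So the move changes only $F_5$, by $\lambda_j(U)$. Parts (c) and (d) are read from $F_2$ and Lemma~\ref{lem:clock}(c). The last claim follows from the form of the waiting conditions.
\end{proof}

In particular, during a round the clock never goes backwards, and it can always advance unless a waiting condition stops it. An ascent is finite and cannot end while an improving flip exists. So to show that a round is completed, it suffices to show that the blocks keep having improving flips until the next waiting conditions are met.

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Throughout the round $\alpha_0=\alpha_1=0$. So no state enters branch $A$ or $Y$, and every $y_j$ is $0$. We first consider the period in which $\alpha_2=1$.

If $j\ge1$ and $X_j\ne c_Q$ then $\tau'_j<0$. The only improving move of $s_j$ is from $0$ to $B$, and it stays there.

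If $j=0$ or $X_j=c_Q$, then $j<N$ and the only improving move of $s_j$ is from $0$ to $Z_1$. From there it can only go on to $Z_2$. Since~\eqref{eq:Z} is positive for every value of $X_j$, that move is improving and is never reversed. For $j\ge1$ the block then moves to $c_0$, by Lemma~\ref{lem:moves}(a). Its weight is always at least $w$, so $\lambda_j(Z_3)>0$ exactly when it has arrived. For $j=0$ we have $\lambda_0(Z_3)=1$. In both cases $s_j$ moves to $Z_3$ and stays there.

The signal $\omega_2$ can be raised exactly when all these moves are finished. Once $\alpha_2$ has been lowered, the only improving moves of blocks or states are from $B$ to $0$. The signal $\iota$ can be raised exactly when these are finished.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
Throughout the round $\alpha_2=\alpha_{1-d}=\eta=0$. So no state enters branch $B$ or $Z$ from the root, and only states $s_j$ with $j\ge1$ and $j\equiv d$ can leave the root. A state $s_j=Z_3$, and its block, can change only after $y_{j+1}$ becomes $1$. We first consider the period in which $\alpha_d=1$.

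Let $j\ge1$ and $j\equiv d$, with $s_j=0$ and $j$ not due. Then $\tau_j<0$. The values $X_j$ and $z_{j-1}$ cannot change while $s_j\in\{0,A\}$, so $\tau_j$ stays negative. Hence $s_j$ moves to $A$ and stays there.

Now let $j$ be due. Then $\tau_j>0$, so $s_j$ moves to $Y_1$ and cannot return. As long as $X_j=c_{a-1}$, the quantity~\eqref{eq:Y} is at least $2K^j$ for either value of $z_{j-1}$. So $s_j$ moves to $Y_2$ and cannot return. Since $\lambda_j(Y_3)=1$, it then moves to $Y_3$ and cannot return.

Once $y_j=1$, the state $s_{j-1}$ can move only inwards. Indeed $\lambda_{j-1}(Z_3)<0$, the quantity~\eqref{eq:Z} for index $j-1$ is negative, and $\lambda_{j-1}(Z_1)<0$. So $s_{j-1}$ passes through $Z_2$ and $Z_1$ to $0$, where it stays. If $j>1$, the block $X_{j-1}$ remains equal to $c_0$, because $c_0$ is its target whenever $\ell_{j-1}=1$.

Once $s_j$ has reached $Y_3$, the block $X_j$ moves from $c_{a-1}$ to $c_a$, flipping each differing position once. Let $h$ be as in Lemma~\ref{lem:compare}. By that lemma, $\lambda_j(Y_4)>0$ exactly when position $h$ has been flipped. After that, $\lambda_j(Y_5)>0$ exactly when $X_j=c_a$ and $z_{j-1}=0$. Both conditions persist once they hold. So $s_j$ reaches $Y_5$, it does so only after $X_j=c_a$ and $z_{j-1}=0$, and it makes no inward move.

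The waiting conditions for $\omega_d$ now hold exactly when all the moves described above are finished. In particular, for a due $j$ they require $s_j=Y_5$ and $s_{j-1}\in\{0,Z_3\}$, which forces $s_{j-1}=0$.

After $\alpha_d$ has been lowered, $\lambda_j(U)<0$ for $U\in\{A,Y_1,Y_3,Y_4,Y_5\}$. For each due $j$ the quantity~\eqref{eq:Y} is now $-K^j$, and $X_j$ equals its target. So the states on branches $A$ and $Y$ return to the root, and nothing else among the blocks and states moves. The signal $\iota$ can be raised exactly when they have all returned.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $X_j=c_{a_j}$ at the beginning of a pass through the programme. Assume that
\begin{equation}\label{eq:inv}
\text{every }s_j=0,\qquad\text{and no two consecutive digits }a_j,a_{j+1}\text{ both equal }Q.
\end{equation}
This holds initially. We show that if also $a_N<Q$, then the pass is completed, \eqref{eq:inv} holds again, and $\sum_ja_jQ^{j-1}$ has increased by one. The lemma follows, since this sum starts at $0$ and $a_N<Q$ as long as the sum is less than $Q^N$.

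First consider the periods between rounds. All three signals $\alpha_d$ are then $0$, so by Lemma~\ref{lem:moves}(a,b) blocks at rest have no improving moves. In particular every $y_j$ is $0$ whenever the clock can flip a bit of $r$ in either direction. We have $z_0=0$ from the beginning of the pass until $\alpha_2$ is raised, so neither the raising of $\eta$ nor its reverse changes $F_2$. By Lemma~\ref{lem:reset}, $z_0=1$ from the end of the round of type $2$ until the next round begins. So lowering $\eta$ increases $F_2$ by one, and reversing that step decreases it. With Lemma~\ref{lem:moves}(d), this shows that between rounds the clock always has an improving forward step and never an improving backward one.

Put $\kappa_0=1$. For $j\ge1$ put $\kappa_j=1$ if $a_j=Q$, and $\kappa_j=0$ otherwise. By Lemma~\ref{lem:reset}, after the round of type $2$ digit $j$ equals $a'_j=a_j-Q\kappa_j<Q$, and $s_j=Z_3$ exactly when $\kappa_j=1$.

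If $\kappa_{j-1}=0$ then $j$ is never due in this pass. If $j\ge2$ and $\kappa_{j-1}=1$, then $s_j=0$ by~\eqref{eq:inv}. In the rounds of its own parity the register runs through $c_1,\dots,c_Q$ in order, so $j$ first becomes due when $r=c_{a'_j+1}$. This is the hypothesis of Lemma~\ref{lem:increment}. That round increments digit $j$ and sets $s_{j-1}=0$, after which $j$ is not due again. The same argument applies to $j=1$: if $\kappa_1=1$, then block $2$ returns $s_1$ to $0$ in a round of type $0$, before the rounds of type $1$ begin.

Since $\kappa_N=0$, the pass ends with every $s_j=0$. Digit $j$ is now $a_j-Q\kappa_j+\kappa_{j-1}$, so the weighted sum has increased by $\kappa_0=1$. Finally, the new digit $j+1$ can equal $Q$ only if $\kappa_j=1$, and in that case the new digit $j$ is at most $1<Q$. So~\eqref{eq:inv} holds again.
\end{proof}

\end{document}
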